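# THE SMALLEST SINGULAR VALUE OF A RANDOM MATRIX WITH RESPECT TO ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times n$ matrix whose entries are i.i.d. copies of a fixed real random variable with mean 0, variance 1 and finite fourth moment. We study $\min_{x\ne0}\|Ax\|_Y/\|x\|_X$ for two deterministic norms on $\mathbb R^n$. We prove that, in probability, it has order $\sqrt n/(\mathbb E\|g\|_X\,\mathbb E\|g\|_{Y^*})$, where $g$ is a standard Gaussian vector, and that its distribution is asymptotically the same as for a Gaussian matrix. Both statements are uniform over all pairs of norms. When the Dvoretzky dimensions of $X$ and $Y^*$ tend to infinity, it is asymptotically an explicit multiple of the Euclidean smallest singular value, and it obeys Edelman's law.

*2020 Mathematics Subject Classification.* Primary 60B20; Secondary 46B09, 15A60, 65F35.

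*Key words and phrases.* Random matrices, generalized singular values, universality, Gaussian width, Chevet's inequality.

## 1. Introduction

The size of the inverse of a random matrix entered numerical analysis with von Neumann and Goldstine'1947, [24] and Smale'1985, [21]. In the Euclidean norm it is now well understood. Throughout the paper, $\xi$ is a fixed real random variable with

$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=1,\qquad \mathbb E\xi^4<\infty. \tag{1.1}$$

We let $A$ be an $n\times n$ matrix of i.i.d. copies of $\xi$, with singular values $s_1(A)\ge\dots\ge s_n(A)$, and we let $G$ be an $n\times n$ standard Gaussian matrix. Edelman'1988, [4] proved that

$$\mathbb P\big(\sqrt n\,s_n(G)>t\big)\to e^{-t-t^2/2},\qquad t\ge0. \tag{1.2}$$

Tao and Vu'2010, [23] extended (1.2) to entries with a sufficiently high finite moment. The order of magnitude under (1.1) is due to Rudelson and Vershynin'2008, [18], [19].

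**Theorem 1.1** (cf. [18], [19]). *Under (1.1),*

$$\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb P\big(K^{-1}\le\sqrt n\,s_n(A)\le K\big)=1.$$

Lai and Liu'2015, [9] asked what remains of this theory when the Euclidean norm is replaced by the $\ell_q$-quasinorm, $0<q\le1$. For pre-Gaussian entries they placed $s_n^{(q)}(A)=\min_{x\neq0}\|Ax\|_q/\|x\|_q$ between the orders $n^{-1/q}$ and $n^{-1/2}$, and conjectured that the first is correct. In this paper we answer their question for all norms at once.

**Definition 1.1.** Let $X=(\mathbb R^n,\|\cdot\|_X)$ and $Y=(\mathbb R^n,\|\cdot\|_Y)$ be normed spaces. The smallest singular value of $A:X\to Y$ is

$$s_n^{X,Y}(A):=\min_{x\ne0}\frac{\|Ax\|_Y}{\|x\|_X}.$$

For a standard Gaussian vector $g$, put $w(X):=\mathbb E\|g\|_X$. The Dvoretzky dimension of $X$ is $d(X):=w(X)^2/\max_{\|x\|_2=1}\|x\|_X^2$. The dual of $Y$ under the standard inner product is denoted by $Y^*$.

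All norms are deterministic and may depend on $n$ in any way. For invertible $A$ we have $s_n^{X,Y}(A)=1/\|A^{-1}\|_{Y\to X}$.

The largest singular value $\|G\|_{X\to Y}$ is described by the inequality of Chevet'1978, [2], but that description is not universal. For instance, $\|A\|_{\ell_1\to\ell_\infty}=\max|a_{ij}|$, whose order depends on the tail of $\xi$. See Latała and Strzelecka'2024, [11] for the $\ell_p\to\ell_q$ norms. Our main results show that no pair of norms detects the law of $\xi$, to leading order, at the lower end of the spectrum.

**Theorem 1.2** (Lower and upper tail probabilities). *Assume (1.1). For every $\varepsilon>0$ there are $K$ and $n_0$, depending only on $\varepsilon$ and $\xi$, such that for all $n\ge n_0$ and all $X,Y$,*

$$\mathbb P\left(\frac1K\,\frac{\sqrt n}{w(X)w(Y^*)}\le s_n^{X,Y}(A)\le K\,\frac{\sqrt n}{w(X)w(Y^*)}\right)\ge1-\varepsilon .$$

**Theorem 1.3** (Universality for every pair of norms). *Assume (1.1). For every $\varepsilon\in(0,1)$ there is $n_0$, depending only on $\varepsilon$ and $\xi$, such that for all $n\ge n_0$, all $X,Y$ and all $t>0$,*

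$$\mathbb P\big(s_n^{X,Y}(G)\le(1-\varepsilon)t\big)-\varepsilon\le\mathbb P\big(s_n^{X,Y}(A)\le t\big)\le\mathbb P\big(s_n^{X,Y}(G)\le(1+\varepsilon)t\big)+\varepsilon .$$

**Theorem 1.4** (Asymptotic formula and limit law). *Assume (1.1). If $d(X_n)\to\infty$ and $d(Y_n^*)\to\infty$, then*

$$\frac{w(X_n)w(Y_n^*)}{n}\cdot\frac{s_n^{X_n,Y_n}(A)}{s_n(A)}\to1\quad\text{in probability},$$

*and for every $t\geq 0$,*

$$\mathbb P\left(s_n^{X_n,Y_n}(A)>\frac{t\sqrt n}{w(X_n)w(Y_n^*)}\right)\to e^{-t-t^2/2}.$$

Here are some special cases. The sign $\sim$ means that the ratio tends to 1 in probability.

**Corollary 1.5.** *Assume (1.1).*

1. *We have $\displaystyle\max_{i,j}|(A^{-1})_{ij}|\sim\frac{2\ln n}{n\,s_n(A)}$ and $\displaystyle\max_{x,y\in\{\pm1\}^n}x^TA^{-1}y\sim\frac{2n}{\pi s_n(A)}$.*
2. *If $n=m^2$ and $X$ is the space of $m\times m$ matrices with the spectral norm, then $s_n^{X,X}(A)\sim\frac{3\pi}{16}s_n(A)$.*
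3. *For fixed $0<q\le1$, $s_n^{(q)}(A)$ has order $n^{1/2-1/q}(\ln n)^{-1/2}$ in probability. In particular, the conjecture [9, (1.11)] is false.*

The earlier results that we know concern Gaussian entries or particular norms. Szarek'1991, [22] studied condition numbers of Gaussian matrices in non-Euclidean norms, where rotation invariance is available. For $X=\ell_2$ and $\|y\|_Y=\|My\|_2$, Letwin and Polavarapu'2026, [13] identified the scale $\|M^{-1}\|_{HS}^{-1}$. In the same setting, Häggblom'2026, [6] proved universality of the far lower tail for symmetric sub-Gaussian entries. Nguyen and Vu'2016, [16] bounded the sup-norm of the normal vector of a sub-Gaussian random hyperplane and proved that its coordinates are asymptotically Gaussian.

Finitely many coordinates do not determine a general norm, so we must control whole vectors. We use two independent Gaussian vectors with covariance $(I+\eta^{-2}A^TA)^{-1}$. Their joint density contains a determinant to the first power, and can therefore be averaged over $A$ row by row. This yields a comparison with the Gaussian model on all scales, down to a constant number of singular values.

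Several ingredients are borrowed. Pairing a determinant with two real Gaussian integrals is familiar from the supersymmetry method [5], and the averaged determinant is a mixed characteristic polynomial in the sense of [14]. Lemma 2.2 uses the test projections of [20], and Lemma 3.2 uses a device of Halász [7]. Section 5 adapts the sampling argument of Tao and Vu [23]. Lemma 6.2 is modeled on Milman's form of Dvoretzky's theorem [15].

After the preliminaries, Section 3 proves the comparison of densities and Section 4 derives the lower tail estimate. Section 5 finds the joint law of the smallest singular values and finitely many projections of their singular vectors. Section 6 completes the proofs.

## 2. Preliminaries

The constants $C,c>0$ depend only on $\xi$, and $n$ is always large. We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order. The uniform probability measure on the unit sphere is $\mu$. The symbol $O_P(1)$ stands for a quantity that is bounded in probability as $n\to\infty$.

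For bounded symmetric sets $S,T\subset\mathbb R^n$, put

$$\|z\|_S=\sup_{x\in S}\langle x,z\rangle,\quad w_S=\mathbb E\|g\|_S,\quad b_S=\sup_{x\in S}|x|,\quad \|M\|_{S,T}=\sup_{x\in S,\,y\in T}\langle x,My\rangle .$$

Then $b_S\le2w_S$, and Jensen's inequality gives $w_{PS}\le w_S$ for every orthogonal projection $P$. If $S$ and $T$ are the unit balls of $X^*$ and $Y$, then

$$w_S=w(X),\qquad w_T=w(Y^*),\qquad \|A^{-1}\|_{S,T}=1/s_n^{X,Y}(A). \tag{2.1}$$

By Theorem 1.1, $A$ is invertible with probability tending to 1.

Let $\sigma_l=\sqrt n\,s_{n+1-l}(A)$, so that $\sigma_1\le\sigma_2\le\cdots$. Let $u_l$ and $v_l$ be corresponding left and right unit singular vectors, each pair being multiplied by an independent random sign. We set $\sigma_0=0$ and

$$A^{-1}_{>r}=\sqrt n\sum_{l>r}\sigma_l^{-1}v_lu_l^T .$$

In particular $A^{-1}_{>0}=A^{-1}$. We shall use the following known facts.

**(F1)** (cf. [12], [15]) The mean of $\|\theta\|_S$ under $\mu$ is at most $2w_S/\sqrt n$. It is exceeded by more than $tb_S$ with probability at most $2e^{-cnt^2}$. By Sudakov's inequality, $S$ contains a Euclidean $\delta$-net of cardinality at most $\exp(Cw_S^2/\delta^2)$.

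**(F2)** (cf. [25], [1]) We have $\|A\|\le3\sqrt n$ with probability tending to 1. The empirical distribution of the singular values of $A/\sqrt n$ converges in probability to the law with density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$.

**(F3)** For the Gaussian matrix and fixed $r$, $(\sigma_1,\dots,\sigma_r)$ converges in law to $(\zeta_1,\dots,\zeta_r)$, where $0<\zeta_1<\zeta_2<\cdots$ almost surely [17]. For the same matrix and $l\le n/2$, we have $cl\le\sigma_l\le Cl$ with probability at least $1-Ce^{-cl^2}$ [22].

**Lemma 2.1.** *Let $a\in\mathbb R^n$ have i.i.d. coordinates with mean 0, variance 1 and fourth moment at most $3+\mathbb E\xi^4$. If $P$ is an orthogonal projection of rank $d$, then*

$$\mathbb E(|Pa|^2-d)^2\le Cd,\qquad \mathbb P\big(|Pa|\le\sqrt d/8\big)\le Ce^{-cd}.$$

*Proof.* The first bound follows by expanding the square. For the second, let $a'$ be an independent copy of $a$. Write $a-a'=(\epsilon_i\rho_i)_i$ with $\rho_i\ge0$ and independent random signs $\epsilon_i$. Choose a constant $L$ with $\mathbb E\rho_i^2\mathbf 1_{\rho_i\le L}\ge1$. By Hoeffding's inequality, $\sum_iP_{ii}\rho_i^2\mathbf 1_{\rho_i\le L}\ge d/2$ except with probability $e^{-cd}$.

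Condition on such $\rho_i$ and on the signs for which $\rho_i>L$. As a function of the other signs, $|P(a-a')|$ is convex and $L$-Lipschitz, and its second moment is at least $d/2$. By Talagrand's convex concentration inequality [12], it exceeds $\sqrt d/4$ except with probability $Ce^{-cd}$. Finally, $\mathbb P(|Pa|\le\sqrt d/8)^2\le\mathbb P(|P(a-a')|\le\sqrt d/4)$. □

**Lemma 2.2** (Almost null vectors are spread out). *For every $\delta>0$ there are $\kappa,\alpha>0$ such that the following holds with probability tending to 1. Every unit vector $x$ with $|Ax|\le\alpha\sqrt n$ satisfies $|x_J|\le\delta$ for all sets $J$ of at most $\kappa n$ coordinates.*

*Proof.* Let $\alpha$ be small and $d=\lceil\alpha n\rceil$. By (F2), we may suppose that $\|A\|\le3\sqrt n$ and that $A$ has $d$ singular values below $2\alpha\sqrt n$. Let $A_J$ consist of the columns indexed by $J$. Let $P_J$ project onto eigenvectors for the $d$ smallest eigenvalues of $A_{J^c}A_{J^c}^T\preceq AA^T$. Then $P_J$ is independent of $A_J$, and $\|P_JA_{J^c}\|\le2\alpha\sqrt n$ on the event above.

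Apply Lemma 2.1 to $A_Jz$, for all $J$ of size $\lfloor\kappa n\rfloor$ and all $z$ in a $(\sqrt\alpha/48)$-net of the unit sphere of $\mathbb R^J$. There are at most $(C/(\kappa\sqrt\alpha))^{\kappa n}$ choices, so the union bound succeeds if $\kappa$ is small in terms of $\alpha$. We obtain $|P_JA_Jz|\ge\sqrt{\alpha n}\,|z|/16$ for all such $J$ and all $z\in\mathbb R^J$. For $x$ as in the statement, $|P_JA_Jx_J|\le3\alpha\sqrt n$. Hence $|x_J|\le48\sqrt\alpha$, which is at most $\delta$ for small $\alpha$. □

## 3. The density of a pair of almost null vectors

For $1\le k\le n/5$, put $\eta=k/\sqrt n$ and

$$Q_k=(I+\eta^{-2}A^TA)^{-1},\qquad Q_k'=(I+\eta^{-2}AA^T)^{-1},\qquad R_k=(A^TA+\eta^2I)^{-1}A^T .$$

The eigenvalues of $Q_k$ and of $Q_k'$ are $k^2/(k^2+\sigma_l^2)$, and $R_k=\sqrt n\sum_l\sigma_l(\sigma_l^2+k^2)^{-1}v_lu_l^T$.

Let $\Gamma$ be an $n\times2$ standard Gaussian matrix independent of $A$. We write $\mathbb P_\Gamma$ for probability given $A$. For $m\in\mathbb R^n$, let

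$$Z^m=Q_k^{1/2}\Gamma+me_1^T,$$

and let $z^m$ be its first column. For $y\in\mathbb R^n$ and $Z\in\mathbb R^{n\times2}$, define

$$f_{A,y}(Z)=(2\pi)^{-n}\det(I+\eta^{-2}A^TA)\exp\Big(-\tfrac12|Z|^2-\tfrac12|\eta^{-1}AZ-ye_1^T|^2\Big).$$

With $m=\eta R_ky$, completing the square gives

$$|z|^2+|\eta^{-1}Az-y|^2=(z-m)^TQ_k^{-1}(z-m)+y^TQ_k'y.$$

For this $m$ and every Borel set $\mathcal Z$, we therefore have

$$\mathbb P_\Gamma(Z^m\in\mathcal Z)=e^{y^TQ_k'y/2}\int_{\mathcal Z}f_{A,y},\qquad |m|^2\le y^TQ_k'y,\qquad |Am|\le\eta|y|, \tag{3.1}$$

where the last bound uses $\|AR_k\|\le1$. The function $f^G=\mathbb Ef_{G,0}$ is a probability density, invariant under left multiplication by orthogonal matrices.

Write a matrix $Z$ of rank two as $Z=UW^{1/2}$, where $W=Z^TZ$ and $U^TU=I_2$. Let $\operatorname{cond}W=\|W\|\|W^{-1}\|$. Given $\delta,\kappa>0$ and $K_0\ge1$, we use two terms.

- $U$ is *flat* if every unit vector $x$ in its range has $|x_J|\le\delta$ whenever $|J|\le\kappa n$.
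- $Z$ is *admissible* if $U$ is flat and $\frac k5I\preceq W\preceq\frac{k^2}{K_0}I$.

**Theorem 3.1** (Comparison with the Gaussian model). *One can choose $\delta$, then $\kappa,\alpha$ as in Lemma 2.2, and then $K_0$, all depending only on $\xi$, so that the following holds. If $|y|^2\le n$ and $\mathcal Z$ is a Borel set of admissible matrices on which $\operatorname{cond}W\le\chi$, then*

$$\mathbb E\int_{\mathcal Z}f_{A,y}\le C\chi^2e^{Ck|y|^2/n}\Big(\int_{\mathcal Z}f^G\Big)^{1/2}.$$

The proof needs two lemmas. Let $\phi$ be the characteristic function of $\xi$. Fix $s_0\in(0,1]$ such that $\phi(s)\ne0$ and $1-|\phi(s)|^2\ge s^2/2$ for $|s|\le s_0$. We always take $\delta\le s_0^4/2$. Let $U_j\in\mathbb R^2$ be the rows of $U$, let $\rho=s_0\sqrt{\kappa n}$, and for $t\in\mathbb R^2$ put

$$\Lambda(t)=\sum_j\big(1-|\phi(\langle U_j,t\rangle)|^2\big).$$

We measure the quality of $U$ by

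$$\beta=\sum_j|U_j|^4,\qquad \nu=\int_{|t|>\rho}e^{-\Lambda(t)/4-K_0|t|^2/(2n)}\,dt,\qquad \gamma=\beta+\nu .$$

If $U$ is flat, then $4/n\le\beta\le2\delta^2$. Moreover, after the $\lfloor\kappa n\rfloor$ largest coordinates of $Ut$ are removed, the others are at most $|t|/\sqrt{\kappa n}$ in modulus and carry at least half of $|t|^2$. Hence

$$\Lambda(t)\ge|t|^2/4\qquad\text{for }|t|\le\rho. \tag{3.2}$$

**Lemma 3.1.** *There is $C_1$, independent of $\delta,\kappa,K_0$, such that for $|y|^2\le n$ and every admissible $Z$ with $\nu\le1$,*

$$\mathbb Ef_{A,y}(Z)\le(\operatorname{cond}W)^2\exp\big(C_1n\gamma+C_1k|y|^2/n\big)f^G(Z).$$

*Proof.* No constant in this proof depends on $\delta,\kappa,K_0$.

*Step 1: averaging over the rows.* Let $H=\eta^2W^{-1}$, so that $\frac{K_0}nI\preceq H\preceq\frac{5k}nI\preceq I$. Let $\tau_i=y_iH^{1/2}e_1\in\mathbb R^2$ and

$$\omega_H(x)=(\det H)^{-1/2}e^{-x^TH^{-1}x/2}=\frac1{2\pi}\int_{\mathbb R^2}e^{\mathrm i\langle t,x\rangle-t^THt/2}\,dt .$$

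For a row $a$ of $A$, written as a column vector, put

$$p(\tau)=\mathbb E\,\omega_H(U^Ta-\tau),\qquad M(\tau)=\mathbb E\,aa^T\omega_H(U^Ta-\tau).$$

Expand $\det(I+\eta^{-2}AA^T)$ in principal minors. Each minor is the Gram determinant of a set of rows, and is a nonnegative quadratic form in each of these rows. By independence,

$$\mathbb Ef_{A,y}(Z)=(2\pi)^{-n}e^{-|Z|^2/2}(\det H)^{n/2}\,\mathcal L\big((p(\tau_i),M(\tau_i))_{i\le n}\big), \tag{3.3}$$

where

$$\mathcal L\big((p_i,M_i)_{i\le n}\big)=\sum_{J\subset\{1,\dots,n\}}\eta^{-2|J|}\,\mathcal D(M_i:i\in J)\prod_{i\notin J}p_i .$$

Here $\mathcal D$ is the multilinear form whose value at $(a_ia_i^T)_{i\in J}$ is the Gram determinant of the $a_i$. It is invariant under simultaneous orthogonal conjugation and is monotone on positive semidefinite arguments. For diagonal arguments it is the sum of $\prod_{i\in J}(M_i)_{j_ij_i}$ over all choices of distinct indices $j_i$.

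Let $E$ be the range of $U$. For Gaussian entries and $y=0$, the values of $p$ and $M$ are

$$p^G=\det(I+H)^{-1/2}\ge\tfrac12,\qquad M^G=p^G\big(UH(I+H)^{-1}U^T+P_{E^\perp}\big). \tag{3.4}$$

*Step 2: Fourier estimates.* Let $\Phi(s)=\prod_j\phi(s_j)$. The quantities $p(\tau)$ and $M(\tau)$ are the integrals of $\Phi(Ut)$ and $-\nabla^2\Phi(Ut)$ against

$$(2\pi)^{-1}e^{-\mathrm i\langle t,\tau\rangle-t^THt/2}\,dt. \tag{3.5}$$

Since $\phi'(s)=\mathrm i\,\mathbb E\,\xi(e^{\mathrm is\xi}-\phi(s))$, we have $|\phi'|^2\le1-|\phi|^2$. Also $|\phi''|\le1$ and $|\phi|\le e^{-(1-|\phi|^2)/2}$. Bounding the Hessian entry by entry gives

$$|\Phi(Ut)|+\|\nabla^2\Phi(Ut)\|\le C(1+\Lambda(t))e^{-\Lambda(t)/2}\le Ce^{-\Lambda(t)/4}.$$

By (3.2) and $\nu\le1$, it follows that $p(\tau)+\|M(\tau)\|\le C$. The same bound holds with $2H$ in place of $H$. It also follows that the region $|t|>\beta^{-1/8}$ contributes at most $C\gamma$ in norm to either integral.

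Now let $|t|\le\beta^{-1/8}$ and $s=Ut$. Then $|s_j|\le\beta^{1/8}\le s_0$, and

$$\sum_js_j^4\le\beta|t|^4\le1,\qquad \sum_j|s_j|^3\le\sqrt\beta\,|t|^3 .$$

Taylor expansion of the $C^4$ function $\ell=\ln\phi$ gives

$$|\Phi(s)|\le(1+C\beta|t|^4)e^{-|t|^2/2},\qquad |\operatorname{Im}\Phi(s)|\le C\sqrt\beta\,|t|^3e^{-|t|^2/2}.$$

Furthermore, $-\nabla^2\Phi=\Phi\cdot(I+\Delta)$, where $\Delta=-\operatorname{diag}(\ell''(s_j)+1)-(\ell'(s_i)\ell'(s_j))_{i,j}$ satisfies

$$|\Delta|\le C(1+|t|^2),\qquad \operatorname{tr}\Delta=\mathrm i\,\mathbb E\xi^3\sum_js_j+O(|t|^2).$$

Integrate over this disc against (3.5). By the symmetry $t\mapsto-t$, the integrals are real. Expanding the integral of $\Phi\Delta$ to first order in $\tau=(\tau^{(1)},\tau^{(2)})$, we obtain for all $\tau$

$$p(\tau)\le p^G+C\gamma,\qquad M(\tau)=p_0(\tau)I+N_0+\tau^{(1)}N_1+\tau^{(2)}N_2+\mathcal E(\tau). \tag{3.6}$$

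Here $p_0(\tau)\le p^G+C\beta$ and $\|\mathcal E(\tau)\|\le C(\gamma+|\tau|^2)$. The real symmetric matrices $N_j$ do not depend on $\tau$, and their Hilbert–Schmidt norms are at most $C$. In $\operatorname{tr}N_0$, the term $\mathrm i\,\mathbb E\xi^3\sum_js_j$ is paired only with $\operatorname{Im}\Phi$. Since $|\sum_js_j|\le\sqrt n|t|$,

$$\operatorname{tr}N_0\le C+C\sqrt{n\beta}\le Cn\beta. \tag{3.7}$$

On $E$ we have a better bound. The inequalities $|x|^2\omega_H(x)\le C\|H\|\omega_{2H}(x)$ and $|U^Ta|^2\le2|U^Ta-\tau|^2+2|\tau|^2$ give

$$\|U^TM(\tau)U\|\le C(\|H\|+|\tau|^2). \tag{3.8}$$

*Step 3: a common majorant for the rows.* Decompose $\mathbb R^n=E\oplus E_1\oplus E_2$ orthogonally, with $E\oplus E_1=E+N_0E+N_1E+N_2E$. Then $\dim E_1\le6$. For $x=x_0+x_1+x_2$ in this decomposition and $M=M(\tau)\succeq0$,

$$2x_0^TMx_1\le x_0^TMx_0+C|x_1|^2,\qquad x_0^TMx_2=x_0^T\mathcal E(\tau)x_2 .$$

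Also $\tau^{(j)}N_j\preceq|\tau|^2I+N_j^2$. Let $\bar M$ be the compression to $E^\perp$ of

$$(p^G+C\gamma)I+N_0+N_0^2+N_1^2+N_2^2+CP_{E_1}.$$

As $N_0+N_0^2\succeq-\frac14I$, we have $\bar M\succeq\frac14I$ on $E^\perp$. Thus (3.6) and (3.8) imply

$$M(\tau)\preceq C(\|H\|+\gamma+|\tau|^2)I_E\ \oplus\ (1+C|\tau|^2)\bar M .$$

By (3.7), $\operatorname{tr}\bar M\le(n-2)p^G(1+C\gamma)$. After rescaling $\bar M$, we get one matrix $M_*\succeq0$ on $E^\perp$, with $\operatorname{tr}M_*\le n-2$, such that for all $i$

$$p(\tau_i)\le\lambda_ip^G,\qquad M(\tau_i)\preceq\lambda_ip^G(\vartheta_iI_E\oplus M_*).$$

Here $\lambda_i=e^{C(\gamma+|\tau_i|^2)}$ and $\vartheta_i=C(\|H\|+\gamma+|\tau_i|^2)$.

Let $\mathsf e_j$ denote the elementary symmetric polynomials, applied to eigenvalues in the case of a matrix. By the formula for diagonal arguments, $\mathcal L((1,\vartheta_iI_E\oplus M_*)_i)$ is a combination, with nonnegative coefficients, of the products $\mathsf e_j(\vartheta_1,\dots,\vartheta_n)\,\mathsf e_l(M_*)$ with $j\le2$. By Maclaurin's inequality, it does not decrease when $M_*$ is replaced by the identity and each $\vartheta_i$ by the mean $\bar\vartheta$.

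On the other hand, (3.4) gives $M^G\succeq p^G(hI_E\oplus I_{E^\perp})$ with $h=1/(2\|H^{-1}\|)$. Therefore

$$\frac{\mathbb Ef_{A,y}(Z)}{f^G(Z)}\le\max(1,\bar\vartheta/h)^2\prod_i\lambda_i .$$

Finally, $\sum_i|\tau_i|^2\le\|H\||y|^2\le5k|y|^2/n$ and $\bar\vartheta/h\le C(\operatorname{cond}W+n\gamma)$. Since $n\gamma\ge4$, the lemma follows. □

**Lemma 3.2.** *Let $U$ be Haar distributed. If $\delta$ is small enough, then for every $\kappa>0$ there is $K_0$ such that, for large $n$, $\nu\le1$ for all flat $U$ and*

$$\mathbb E\,e^{2C_1n\gamma}\mathbf 1_{\{U\text{ flat}\}}\le C .$$

*Proof.* By the Cauchy–Schwarz inequality, we may treat $e^{4C_1n\beta}$ and $e^{4C_1n\nu}$ separately.

If $\theta,\theta'$ are the columns of $U$, then $\beta\le2\|\theta\|_4^4+2\|\theta'\|_4^4$. Put $x=(\|\theta\|_4-(3/n)^{1/4})_+$. Since $\mathbb E\|\theta\|_4^4\le3/n$, (F1) gives $\mathbb P(x>t)\le2e^{-cnt^2}$. For flat $U$ we have $x^2\le\delta$, so $n\|\theta\|_4^4\le24+8\delta nx^2$. The same applies to $\theta'$. Hence $\mathbb Ee^{4C_1n\beta}\mathbf 1_{\{U\text{ flat}\}}\le C$ when $\delta$ is small.

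Next let $\tilde\xi$ be the difference of two independent copies of $\xi$. Then $1-|\phi(s)|^2=2\,\mathbb E\sin^2(s\tilde\xi/2)$, so $\sqrt\Lambda$ is even and subadditive. Suppose that $U$ is flat and that $t_0$ minimizes $\Lambda$ on a closed disc of diameter $\rho$. On that disc, (3.2) gives

$$\Lambda(t)\ge\Lambda(t-t_0)/4\ge|t-t_0|^2/16.$$

So the integral of $e^{-\Lambda/4}$ over the disc is at most $64\pi$. Covering the annulus $j\rho<|t|\le(j+1)\rho$ by $Cj$ such discs, we get

$$\nu\le\nu_0:=C\sum_{j\ge1}je^{-K_0s_0^2\kappa j^2/2}.$$

Note that $\nu_0\to0$ as $K_0\to\infty$.

We also need the mean of $\nu$. The first $m=\lfloor n/2\rfloor$ coordinates of $\sqrt n\theta$ have density proportional to $(1-|x|^2/n)_+^{(n-m-2)/2}$. Its ratio to the standard Gaussian density is largest at $|x|^2=m+2$, and is bounded by Stirling's formula (cf. [3]). We use $e^{-x/4}\le1-x/5$ on $[0,1]$, together with $\mathbb E|\phi(sg_1)|^2=\mathbb Ee^{-s^2\tilde\xi^2/2}$ for a standard normal $g_1$. For $|t|>\rho$ this gives

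$$\mathbb Ee^{-\Lambda(t)/4}\le C\Big(1-\tfrac15\big(1-\mathbb Ee^{-s_0^2\kappa\tilde\xi^2/2}\big)\Big)^m .$$

Thus $\mathbb E\nu\le e^{-c_2n}$ for large $n$, where $c_2>0$ depends on $\kappa$ but not on $K_0\geq 1$. Choose $K_0$ so that $\nu_0\le\min(1,c_2/(8C_1))$. Since $e^x\le1+xe^x$,

$$\mathbb Ee^{4C_1n\nu}\mathbf 1_{\{U\text{ flat}\}}\le1+4C_1ne^{-c_2n/2}\le2 .\qquad\square$$

*Proof of Theorem 3.1.* Choose $\delta$ by Lemma 3.2, then $\kappa,\alpha$ by Lemma 2.2, and then $K_0$ by Lemma 3.2. Under $f^G$, the matrix $U$ is Haar distributed. Integrate Lemma 3.1 over $\mathcal Z$ and apply the Cauchy–Schwarz inequality. □

## 4. The lower tail probability of the smallest singular value

The constants of Theorem 3.1 are now fixed. Let $c_0=\min(\alpha^2/49,10^{-3})$ and let $k_0$ be a large constant. A *scale* is a power of 2 in $[k_0,c_0n]$, and $k_*$ is the largest scale. Let $\Omega$ be the event that

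- $\|A\|\le3\sqrt n$;
- the conclusion of Lemma 2.2 holds for $A$ and for $A^T$;
- $k_*/2\le\operatorname{tr}Q_{k_*}\le2k_*$.

The integral of $a^2/(a^2+x^2)$ against the density in (F2) is $a(\sqrt{a^2+4}-a)/2$. Taking $a=k_*/n$, we see that $\mathbb P(\Omega)\to1$.

### 4.1. Estimates on one scale

**Lemma 4.1.** *Let $k$ be a scale. Suppose that $\Omega$ holds and $k/4\le\operatorname{tr}Q_k\le4k$. If $|m|\le k^{3/4}$ and $|Am|\le k$, then with $\mathbb P_\Gamma$-probability at least $0.9$ the matrix $Z^m$ is admissible and*

$$\|(Z^0)^TZ^0-(\operatorname{tr}Q_k)I\|\le k/40. \tag{4.1}$$

*In particular, the eigenvalues of $(Z^0)^TZ^0$ then lie in $[k/5,5k]$, and $|z^0|\le\sqrt{5k}$.*

*Proof.* The matrix in (4.1) has mean square Hilbert–Schmidt norm $6\operatorname{tr}Q_k^2\le24k$. If $P$ projects onto the span of $m$, then $\mathbb E_\Gamma|PZ^0|^2\le2$. So for large $k_0$, with probability at least $0.9$, we have (4.1), $|PZ^0|^2\le k/40$ and $|\Gamma|\le2\sqrt n$.

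In this case $W=(Z^m)^TZ^m\succeq(Z^0)^T(I-P)Z^0\succeq\frac k5I$, and $\|W\|\le10k+2k^{3/2}\le k^2/K_0$. Also $\|AZ^m\|\le\eta|\Gamma|+k\le3k$. A unit vector $x$ in the range of $Z^m$ therefore has $|Ax|\le7\sqrt k\le\alpha\sqrt n$. Flatness follows from the definition of $\Omega$. □

Let $\Omega_k$ be the part of $\Omega$ on which $j/2\le\operatorname{tr}Q_j\le2j$ for all scales $j\ge k$. This event is unchanged when $A$ is transposed.

**Lemma 4.2.** *For every scale $k$, we have $\mathbb P(\Omega\setminus\Omega_k)\le Ce^{-ck}$.*

*Proof.* Let $kx_1,kx_2$ be the eigenvalues of $W$. Lebesgue measure on $Z$ induces a multiple of $|x_1-x_2|(x_1x_2)^{(n-3)/2}dx_1dx_2$. By (3.3) and (3.4), the density of $(x_1,x_2)$ under $f^G$ is proportional to

$$|x_1-x_2|\;\Pi\;\prod_{i=1}^2x_i^{-3/2}\exp\Big(-\frac k2\Big[x_i+\frac nk\ln\Big(1+\frac k{nx_i}\Big)\Big]\Big).$$

Here $\Pi$ is a polynomial with nonnegative coefficients, of degree at most one in each of the variables $(1+nx_i/k)^{-1}$.

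On $[1/5,5]^2$, $\Pi$ varies by a bounded factor, and the bracket is within $13c_0$ of $x_i+1/x_i$. Let $\mathcal Z$ be the set of admissible $Z$ with $x_1,x_2\in[1/5,5]\setminus[0.6,1.9]$. Comparison with a small fixed square around $(1,1)$ gives $\int_{\mathcal Z}f^G\le Ce^{-ck}$.

Let $k<k_*$. Since $\frac14Q_{2k}\preceq Q_k\preceq Q_{2k}$, on $\Omega_{2k}\setminus\Omega_k$ we have $\operatorname{tr}Q_k\in[k/4,4k]\setminus[k/2,2k]$. On that event, Lemma 4.1 gives $\mathbb P_\Gamma(Z^0\in\mathcal Z)\ge0.9$. By Theorem 3.1, $\mathbb P(\Omega_{2k}\setminus\Omega_k)\le Ce^{-ck}$. Summing over the scales completes the proof. □

For a Borel subset $\mathcal B$ of the sphere, let $\mathcal Z(\mathcal B)$ be the set of admissible matrices whose first column has its direction in $\mathcal B$. Put $\pi_A(\mathcal B)=\mathbb P_\Gamma(Z^0\in\mathcal Z(\mathcal B))$. Admissible matrices have $\operatorname{cond}W\le5k$, so Theorem 3.1 gives

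$$\mathbb E\,\pi_A(\mathcal B)\le Ck^2\mu(\mathcal B)^{1/2}. \tag{4.2}$$

Shifting the first column of $\Gamma$ by $h$ and using the Cauchy–Schwarz inequality, we also have

$$\mathbb P_\Gamma\big(Z^m\in\mathcal Z(\mathcal B)\big)\le e^{|h|^2/2}\pi_A(\mathcal B)^{1/2}\qquad\text{for }m=Q_k^{1/2}h. \tag{4.3}$$

For a given $A$, this holds for all $h$ at once.

**Lemma 4.3** (Delocalization in an arbitrary norm). *Let $k$ be a scale and $S$ a bounded symmetric set. On $\Omega_k$, outside an event of probability $Ce^{-k}$,*

$$\sup_{x\in S}|Q_k^{1/2}x|\le C\,\frac{w_S+b_S\sqrt k}{\sqrt n}.$$

*The same statement holds for $Q_k'$.*

*Proof.* Let $L=C(w_S+b_S\sqrt k)/\sqrt n$ and $\mathcal B=\{\theta:\|\theta\|_S>L\}$. By (F1), we can choose $C$ so that $\mu(\mathcal B)\le2e^{-8k}$. By (4.2), $\pi_A(\mathcal B)\le e^{-2k}$ except with probability $Ce^{-k}$.

Fix such an $A$ in $\Omega_k$. Let $|h|=\sqrt k$ and $m=Q_k^{1/2}h$, so that $|m|\le\sqrt k$ and $|Am|\le\eta|h|\le k$. Apply Lemma 4.1 and (4.3) to both $0$ and $m$. We find a value of $\Gamma$ for which $|z^0|\le\sqrt{5k}$ and the directions of $z^0$ and $z^m$ lie outside $\mathcal B$. Then

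$$\|Q_k^{1/2}h\|_S\le\|z^m\|_S+\|z^0\|_S\le6L\sqrt k .$$

Take the supremum over $h$. For $Q_k'$, apply the result to $A^T$. □

Summing Lemma 4.3 over the scales would lose a term $b_Sb_T\ln n$ in the bound for $\sqrt n\|A^{-1}\|_{S,T}$. The next lemma supplies the cancellation that removes this term. It is the reason for allowing $y\ne0$ in Theorem 3.1.

**Lemma 4.4.** *Let $k$ be a scale and $x,y\in\mathbb R^n$. On $\Omega_k$, outside an event of probability $Ce^{-k}$,*

$$|\langle x,R_ky\rangle|\le C|x||y|/\sqrt n .$$

*Proof.* Let $|x|=|y|=1$ and $\bar y=\sqrt ny$. By Lemma 4.3 we may suppose that $\bar y^TQ_k'\bar y\le C_2k$. We may also suppose that $k\ge C_2^2$, since otherwise the probability bound is trivial. By (3.1), the vector $m=\eta R_k\bar y=kR_ky$ satisfies the hypotheses of Lemma 4.1, and $|m|^2\le C_2k$.

Let $\mathcal F$ be the event that these conditions and $\Omega_k$ hold and that $\sqrt n|\langle x,R_ky\rangle|>L$. By symmetry, $|\langle x,z^m\rangle|\ge|\langle x,m\rangle|$ with $\mathbb P_\Gamma$-probability at least $1/2$. Hence on $\mathcal F$,

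$$\mathbb P_\Gamma\big(Z^m\in\mathcal Z(\mathcal B)\big)\ge0.4,\qquad\text{where }\mathcal B=\big\{\theta:|\langle x,\theta\rangle|\ge cL\sqrt{k/n}\big\}.$$

Now (3.1), Theorem 3.1 and (F1) give

$$0.4\,e^{-C_2k/2}\,\mathbb P(\mathcal F)\le\mathbb E\int_{\mathcal Z(\mathcal B)}f_{A,\bar y}\le Ck^2e^{Ck-cL^2k}.$$

It remains to take $L$ to be a large constant. □

### 4.2. Summation over the scales

**Theorem 4.1.** *Let $k$ be a scale and let $S,T$ be bounded symmetric sets. With probability at least $\mathbb P(\Omega)-Ce^{-ck}$, for every $0\le r<n$ with $\sigma_{r+1}>0$,*

$$\sqrt n\,\|A_{>r}^{-1}\|_{S,T}\le C\Big(1+\frac k{\sigma_{r+1}}+\frac{\sigma_r}k\Big)\Big(b_S+\frac{w_S}{\sqrt k}\Big)\Big(b_T+\frac{w_T}{\sqrt k}\Big).$$

*Proof.* For every scale $j\ge k$, use (F1) to choose a $(Cw_S/\sqrt j)$-net in $S$ with at most $e^{j/16}$ points. For $x\in S$, let $x_j$ be a nearest point of this net. Define $y_j$ for $y\in T$ in the same way.

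The set of all vectors $\pm(x-x_j)$ has width at most $2w_S$ and radius at most $Cw_S/\sqrt j$. By Lemmas 4.2 and 4.3, we may suppose that $\Omega_k$ holds and that, for all $j$ and all $x\in S$,

$$|Q_j^{1/2}(x-x_j)|\le\frac{Cw_S}{\sqrt n},\qquad |Q_j^{1/2}x|\le\frac{C(w_S+b_S\sqrt j)}{\sqrt n}. \tag{4.4}$$

We suppose the same for $T$ and $Q_j'$. We may also suppose that Lemma 4.4 holds for $R_k$ and all pairs $(x_k,y_k)$, and for $R_j$, $j>k$, and all pairs $(x_j-x_{j/2},y_j)$ and $(x_{j/2},y_j-y_{j/2})$. Indeed, there are at most $2e^{3j/16}$ such pairs on scale $j$.

In this proof, interpret $R_{2k_*}$ as $0$. The singular value decomposition shows that

$$R_j-R_{2j}=Q_j^{1/2}\,\Xi_j\,(Q_j')^{1/2},\qquad \|\Xi_j\|\le C\sqrt n/j .$$

For $j<k_*$, the singular values of $\Xi_j$ are $3\sqrt n\sigma_l/(\sigma_l^2+4j^2)$. For $j=k_*$ they are $\sqrt n\sigma_l/j^2$, and $\sigma_l\le3n\le Cj$.

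By (4.4), replacing $(x,y)$ with $(x_j,y_j)$ changes $\sqrt n\langle x,(R_j-R_{2j})y\rangle$ by at most

$$C\Big(\frac{w_Sw_T}j+\frac{w_Sb_T+b_Sw_T}{\sqrt j}\Big). \tag{4.5}$$

Summation by parts over the scales gives

$$\sum_{j\ge k}\langle x_j,(R_j-R_{2j})y_j\rangle=\langle x_k,R_ky_k\rangle+\sum_{j>k}\Big(\langle x_j-x_{j/2},R_jy_j\rangle+\langle x_{j/2},R_j(y_j-y_{j/2})\rangle\Big).$$

After multiplication by $\sqrt n$, the first term is at most $Cb_Sb_T$, and the $j$-th summand is bounded by (4.5). The sums are geometric, so

$$\sqrt n\,\|R_k\|_{S,T}\le C\big(b_S+w_S/\sqrt k\big)\big(b_T+w_T/\sqrt k\big).$$

Finally, $A_{>r}^{-1}-R_k=Q_k^{1/2}\,\Xi\,(Q_k')^{1/2}$, where $\Xi$ has singular values $\sqrt n/\sigma_l$ for $l>r$ and $\sqrt n\sigma_l/k^2$ for $l\le r$. One more application of (4.4) completes the proof. □

Take $r=0$ and a large fixed $k$, and use Theorem 1.1. Uniformly in $S$ and $T$, we obtain

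$$\|A^{-1}\|_{S,T}=O_P(1)\,\frac{w_Sw_T}{\sqrt n}. \tag{4.6}$$

By (2.1), this is the lower bound in Theorem 1.2.

## 5. The joint law of the smallest singular values and vectors

**Theorem 5.1.** *Fix $D$. For each $n$, let $F,F'$ be deterministic $n\times D$ matrices with orthonormal columns. Then for every fixed $r$,*

$$\big(\sigma_l,\ \sqrt nF^Tv_l,\ \sqrt nF'^Tu_l\big)_{l\le r}\to(\zeta_l,g_l,g_l')_{l\le r}\quad\text{in law}, \tag{5.1}$$

*where the $g_l,g_l'$ are independent standard Gaussian vectors in $\mathbb R^D$, independent of $(\zeta_l)$. Moreover, for every $\varepsilon>0$,*

$$\lim_{r\to\infty}\limsup_{n\to\infty}\mathbb P\big(\sqrt n\,\|F^TA^{-1}_{>r}F'\|>\varepsilon\big)=0. \tag{5.2}$$

We first prove a law of large numbers in arbitrary fixed directions. In this section $k$ is any positive integer. Let $B$ consist of the first $n-k$ rows of $A$, and let $B^+$ be its pseudoinverse.

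**Lemma 5.1.** *Let $x\in\mathbb R^n$ and $y\in\mathbb R^{n-k}$ satisfy $|x|=1$ and $|y|\le1$, and let $0<\varepsilon<1$. With probability at least $1-C/(\varepsilon\sqrt k)$, the matrix $B$ has full rank and the numbers*

$$\frac nk|P_{\ker B}\,x|^2-1,\qquad k|B^+y|^2-|y|^2,\qquad \sqrt n\,\langle x,B^+y\rangle$$

*are at most $\varepsilon$ in modulus.*

*Proof.* Reveal the rows one at a time. After $m$ rows, put $d=n-m$. Let $P_m$ project onto their common kernel, and let $z_m$ be the shortest solution of the first $m$ equations of $Bz=y$. If $a$ is the next row, put

$$\varrho=|P_ma|^2,\qquad p=\langle a,P_mx\rangle,\qquad q=y_{m+1}-\langle a,z_m\rangle .$$

Then $P_{m+1}=P_m-P_maa^TP_m/\varrho$ and $z_{m+1}=z_m+qP_ma/\varrho$. Let $\mathbb E_a$ denote expectation over $a$. Since $P_mz_m=0$, we have $\mathbb E_apq=0$.

The three processes

$$\frac nd|P_mx|^2-1,\qquad d|z_m|^2-\sum_{i\le m}y_i^2,\qquad \sqrt n\,\langle x,z_m\rangle$$

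start at zero. Their increments are

$$\frac n{d(d-1)}\Big(\mathbb E_ap^2-\frac d\varrho p^2\Big),\qquad \frac{d-1}\varrho q^2-\mathbb E_aq^2,\qquad \frac{\sqrt n}d\cdot\frac d\varrho\,pq .$$

Stop as soon as one process exceeds 1 in modulus or $\varrho\le d/64$. By Lemma 2.1, the second cause has total probability at most $Ce^{-ck}$. Before stopping, $|P_mx|^2\le2d/n$ and $|z_m|^2\le2/d$.

If $d/\varrho$ and $(d-1)/\varrho$ are replaced by 1, the increments become martingale differences. By (1.1), their conditional variances are at most $C(y_{m+1}^2/d+d^{-2})$. By Lemma 2.1 and the Cauchy–Schwarz inequality, the errors of this replacement on $\{\varrho>d/64\}$ have conditional mean modulus at most $Cd^{-1/2}(y_{m+1}^2+1/d)$.

Summed over $d>k$, the variances are at most $C/k$ and the mean errors at most $C/\sqrt k$. Doob's and Markov's inequalities finish the proof. □

*Proof of Theorem 5.1.* We write $\approx$ when the norm of the difference tends to zero in probability as first $n\to\infty$ and then $k\to\infty$.

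*Step 1: a $k\times k$ Gaussian matrix.* Let $B'$ consist of the last $k$ rows of $A$. Split $F'$ into its first $n-k$ rows $F_1'$ and its last $k$ rows $F_2'$. Since the rows of $A$ are i.i.d., we may reorder the rows of $F'$ so that $|F_2'|^2\le Dk/n$. Let the columns of $V$ be an orthonormal basis of $\ker B$, chosen as a function of $B$. Put

$$\Theta=B^+F_1',\qquad \tilde A=B'V,\qquad \tilde F=\sqrt{n/k}\,V^TF,\qquad \tilde F'=F_2'-B'\Theta .$$

When $A$ is invertible, the last $k$ columns of $A^{-1}$ form $V\tilde A^{-1}$, and $A^{-1}F'=\Theta+V\tilde A^{-1}\tilde F'$.

Lemma 5.1 and polarization give $\tilde F^T\tilde F\approx I$, $k\Theta^T\Theta\approx I$ and $\sqrt nF^T\Theta\approx0$. Chebyshev's inequality, applied given $B$, then gives $\tilde F'^T\tilde F'\approx I$. We also get

$$A^{-1}F'\approx V\tilde A^{-1}\tilde F',\qquad \sqrt nF^TA^{-1}F'\approx\sqrt k\,\tilde F^T\tilde A^{-1}\tilde F'. \tag{5.3}$$

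We may restrict to the event that $B$ has full rank and $|\Theta|\le1$. Each column $z$ of $V$ or $\Theta$ then satisfies $|z|\le1$, $|Bz|\le1$ and $\mathbb E(|B'z|^2\mid B)\le k$. By Lemma 2.2 with arbitrarily small $\delta$, the largest entry of $V$ and $\Theta$ tends to zero in probability as $n\to\infty$.

Apply Lindeberg's central limit theorem to $(B'V,B'\Theta)$, given $B$. Since $V^TV=I$ and $V^T\Theta=0$, for fixed $k$ the matrix $\tilde A$ is asymptotically standard Gaussian and asymptotically independent of $(\tilde F,\tilde F')$.

*Step 2: sampling the columns of the inverse.* Let $c_i=A^{-1}e_i$. Apply (4.6) with $S=\{\pm x\}$ and with $T$ the unit ball of $\ell_{4/3}$. Uniformly in $x$, it gives $\|A^{-T}x\|_4=O_P(1)n^{-1/4}|x|$.

Use this for the columns of $F$ and for an independent Gaussian vector $x=g$. By the equivalence of Gaussian moments [12], the median of $\|A^{-T}g\|_4$ given $A$ is at least $c(\sum_i|c_i|^4)^{1/4}$. We conclude that

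$$\frac1n\sum_i\big(|c_i|^2+n|F^Tc_i|^2\big)^2=O_P(1). \tag{5.4}$$

Consider the matrices

$$\mathcal W=\frac1n\sum_{i\le n}c_ic_i^T=(nA^TA)^{-1},\qquad \widetilde{\mathcal W}=\frac1k\sum_{i>n-k}c_ic_i^T=V(k\tilde A^T\tilde A)^{-1}V^T .$$

Given the unordered family of rows of $A$, the last $k$ vectors $c_i$ are a uniform sample without replacement. Hence the conditional mean of $|\mathcal W-\widetilde{\mathcal W}|^2+n|F^T(\mathcal W-\widetilde{\mathcal W})|^2$ is at most $1/k$ times the left side of (5.4). Thus

$$\mathcal W\approx\widetilde{\mathcal W},\qquad \sqrt nF^T\mathcal W\approx\sqrt nF^T\widetilde{\mathcal W}. \tag{5.5}$$

Also $\sqrt n\|F^T\mathcal W\|=O_P(1)$ by (5.4), and $\|A^{-1}F'\|=O_P(1)$ by (4.6).

*Step 3: the singular vectors.* Define $\tilde\sigma_l,\tilde u_l,\tilde v_l$ for $\tilde A$ as in Section 2, with $k$ in place of $n$. The eigenpairs of $\mathcal W$ are $(\sigma_l^{-2},v_l)$. The eigenpairs of $\widetilde{\mathcal W}$ with nonzero eigenvalue are $(\tilde\sigma_l^{-2},V\tilde v_l)$.

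The limits $\zeta_l$ in (F3) are distinct and positive. Therefore (5.5) and the perturbation theory of simple eigenvalues give $\sigma_l\approx\tilde\sigma_l$ and $v_l\approx V\tilde v_l$ for $l\le r$, after a suitable choice of the sign of each pair. By (5.3) and (5.5),

$$\sqrt nF^Tv_l=\sigma_l^2\sqrt nF^T\mathcal Wv_l\approx\sqrt k\,\tilde F^T\tilde v_l,\qquad \sqrt nF'^Tu_l=\sigma_l(A^{-1}F')^Tv_l\approx\sqrt k\,\tilde F'^T\tilde u_l .$$

The left and right singular frames of a Gaussian matrix are independent and Haar distributed, and they are independent of its singular values. Together with Step 1 and (F3), this proves (5.1) once the random signs are restored.

Subtracting the first $r$ terms in the second relation of (5.3), we get

$$\sqrt nF^TA_{>r}^{-1}F'\approx k\sum_{r<l\le k}\tilde\sigma_l^{-1}\tilde F^T\tilde v_l\tilde u_l^T\tilde F' .$$

For Gaussian $\tilde A$, the mean square of the right side over the two frames is $|\tilde F|^2|\tilde F'|^2\sum_{l>r}\tilde\sigma_l^{-2}$. By (F3), the last sum is at most $C/r$ with probability at least $1-Ce^{-cr^2}$. This proves (5.2). □

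## 6. The limit law and the upper tail probability of the smallest singular value

Let $X_n,Y_n$ be arbitrary sequences of normed spaces on $\mathbb R^n$. Let $S=S_n$ and $T=T_n$ be as in (2.1), rescaled so that $w_S=w_T=1$. Then $b_S,b_T\le2$.

In this section $\delta$ is a new parameter. For $\delta>0$, enlarge the spans of $\delta$-nets in $S$ and $T$ to a common dimension $D$. By (F1), $D$ can be taken to depend only on $\delta$. Let $F,F'$ be orthonormal bases of the two subspaces, and let $P=FF^T$ and $P'=F'F'^T$. Then

$$b_{(I-P)S}\le\delta,\qquad b_{(I-P')T}\le\delta. \tag{6.1}$$

**Lemma 6.1** (Approximation by finite rank). *For every $\varepsilon>0$,*

$$\lim_{r\to\infty}\limsup_{n\to\infty}\mathbb P\big(\sqrt n\,\|A_{>r}^{-1}\|_{S,T}>\varepsilon\big)=0 .$$

*Proof.* For any matrix $M$,

$$\|M\|_{S,T}\le\|M\|_{(I-P)S,\,T}+\|M\|_{PS,\,(I-P')T}+4\|F^TMF'\| .$$

Take $M=\sqrt nA^{-1}_{>r}$ and a scale $k\in[r,2r)$. By (5.1) and (F3), we have $cr\le\sigma_r\le Cr$ with probability at least $1-Ce^{-cr^2}-o(1)$. By Theorem 4.1 and (6.1), the first two terms are therefore at most $C(\delta+r^{-1/2})$, with probability at least $1-Ce^{-cr}-o(1)$. Fix $\delta$ with $C\delta<\varepsilon/4$, and apply (5.2) to the third term. □

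It remains to understand $\|\cdot\|_S$ on the span of $v_1,\dots,v_r$. For an orthogonal projection $P$, put

$$\|z\|_\circ=\mathbb E_g\big\|Pz+n^{-1/2}|z|\,(I-P)g\big\|_S .$$

This is a seminorm, because $t\mapsto\mathbb E\|x+t(I-P)g\|_S$ is even and convex, and hence nondecreasing for $t\ge0$.

**Lemma 6.2.** *For every $r$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $b_{(I-P)S}\le\delta$ and $n$ is large, then with probability at least $1-\varepsilon$,*

$$\sqrt n\,\big|\|z\|_S-\|z\|_\circ\big|\le\varepsilon|z|\qquad\text{for all }z\in\operatorname{span}(v_1,\dots,v_r).$$

*Proof.* Put $\Psi(z)=\sqrt n(\|z\|_S-\|z\|_\circ)$. For a large fixed scale $k$, define two subsets of the sphere:

$$\mathcal B=\{\theta:|\Psi(\theta)|>\varepsilon/4\},\qquad \mathcal B'=\{\theta:\sqrt n(\|\theta\|_S+\|\theta\|_\circ)>k^{1/8}\}.$$

Markov's inequality gives $\mu(\mathcal B')\le Ck^{-1/8}$.

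Given $Pg$, the quantity $\|g\|_S$ is a $\delta$-Lipschitz function of $(I-P)g$, so its conditional variance is at most $\delta^2$. Its conditional mean differs from $\|g\|_\circ$ by at most $\big||g|/\sqrt n-1\big|$. Writing $\theta=g/|g|$, we get $\mu(\mathcal B)\le C\delta^2/\varepsilon^2+o(1)$.

Choose first $k$ large and then $\delta$ small. With probability at least $1-\varepsilon$, the following then hold:

1. $\Omega_k$ occurs and $\sigma_r\le k$, by Lemma 4.2 and (5.1);
2. $\mathbb P_\Gamma\big(Z^0\in\mathcal Z(\mathcal B'),\ \operatorname{cond}((Z^0)^TZ^0)\le25\big)\le0.1$, by Theorem 3.1 with $\chi=25$;
3. $\pi_A(\mathcal B)\le e^{-k^{3/2}}/100$, by (4.2).

Fix such an $A$ and a unit vector $z$ in the span. Let $L=k^{3/4}/2$, $m=Lz$ and $h=Q_k^{-1/2}m$. Since $\sigma_r\le k$, we have $|h|\le k^{3/4}$. Hence $|Am|\le\eta|h|\le k$ for large $n$, and (4.3) gives $\mathbb P_\Gamma(Z^m\in\mathcal Z(\mathcal B))\le0.1$.

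Apply Lemma 4.1 to $0$ and to $m$. We find a value of $\Gamma$ for which $|z^0|\le\sqrt{5k}$, the direction of $z^0$ is outside $\mathcal B'$, and the direction of $z^m=Lz+z^0$ is outside $\mathcal B$. The triangle inequality for the two seminorms gives

$$L|\Psi(z)|\le|\Psi(z^m)|+\sqrt n\big(\|z^0\|_S+\|z^0\|_\circ\big)\le\frac\varepsilon4\big(L+\sqrt{5k}\big)+k^{1/8}\sqrt{5k}.$$

The right side is at most $\varepsilon L$ if $k$ was chosen large enough. □

By transposition, the lemma also applies to $T$ and $u_1,\dots,u_r$. Define two compact convex subsets of $\mathbb R^r$:

$$\mathcal K=\big\{(\sqrt n\langle x,v_l\rangle)_{l\le r}:x\in S\big\},\qquad \mathcal K'=\big\{(\sqrt n\langle y,u_l\rangle)_{l\le r}:y\in T\big\}.$$

The support function of $\mathcal K$ at $a\in\mathbb R^r$ is $\sqrt n\|\sum_la_lv_l\|_S$, and

$$\sqrt n\,\|A^{-1}-A_{>r}^{-1}\|_{S,T}=\max_{p\in\mathcal K,\ q\in\mathcal K'}\ \sum_{l\le r}\frac{p_lq_l}{\sigma_l}. \tag{6.2}$$

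*Proof of Theorem 1.4.* The hypothesis says that $b_S\to0$ and $b_T\to0$. So we may use Lemma 6.2 with $P=0$, in which case $\sqrt n\|z\|_\circ=|z|$. For fixed $r$, both $\mathcal K$ and $\mathcal K'$ therefore converge in probability to the Euclidean unit ball in the Hausdorff distance.

Thus (6.2) differs from $1/\sigma_1$ by a quantity tending to zero in probability. By Lemma 6.1, so does $\sqrt n\|A^{-1}\|_{S,T}$. By (5.1), $\sigma_1$ converges in law to $\zeta_1$, whose distribution is given by (1.2). Both assertions now follow from (2.1). □

*Proof of Theorems 1.2 and 1.3.* Write $\mathcal N(A)=\sqrt n\|A^{-1}\|_{S,T}$. We first show that the Prokhorov distance between the laws of $\mathcal N(A)$ and $\mathcal N(G)$ tends to zero. By Lemma 6.1, it is enough to prove this for (6.2) with $r$ fixed.

The number $1/\sigma_1$ is $O_P(1)$. So are the radii of $\mathcal K$ and $\mathcal K'$, by Lemma 4.3 on the event $\sigma_r\le k$ for a large fixed $k$. When these quantities are bounded, (6.2) is a Lipschitz function of $(\sigma_l)_{l\le r}$, $\mathcal K$ and $\mathcal K'$, where the sets carry the Hausdorff distance.

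Given $\varepsilon>0$, choose $\delta$ so that Lemma 6.2 applies to both $A$ and $G$, and choose $F,F'$ as in (6.1). For a unit vector $a\in\mathbb R^r$,

$$\sqrt n\,\Big\|\sum_la_lv_l\Big\|_\circ=\mathbb E_g\Big\|F\sum_la_l\big(\sqrt nF^Tv_l\big)+(I-P)g\Big\|_S .$$

The right side is a 2-Lipschitz function of the array in (5.1), and it is the same function for $A$ and for $G$.

By Theorem 5.1, we can couple $A$ and $G$ so that the difference of their arrays tends to zero in probability. Under this coupling, Lemma 6.2 shows that the two sets $\mathcal K$ are within Hausdorff distance $3\varepsilon$, and so are the two sets $\mathcal K'$, with probability at least $1-4\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, the Prokhorov distance tends to zero. Since the sequences $X_n,Y_n$ were arbitrary, this convergence is uniform over all pairs of norms.

Next we show that $\mathcal N(G)$ is bounded away from zero in probability, uniformly in the norms. We have

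$$\sqrt nG^{-1}=\sum_lM_l,\qquad M_l=\frac n{\sigma_l}v_lu_l^T,\qquad \|M_l\|_{S,T}=\frac n{\sigma_l}\|v_l\|_S\|u_l\|_T .$$

The joint law of the $M_l$ is unchanged when they are multiplied by independent signs. Kleitman's theorem [8] states that, in any normed space, at most $\binom r{\lfloor r/2\rfloor}$ of the signed sums of $r$ vectors of norm at least $t$ lie in one open ball of radius $t$. Hence

$$\mathbb P(\mathcal N(G)<t)\le\frac C{\sqrt r}+\mathbb P\Big(\min_{l\le r}\|M_l\|_{S,T}<t\Big).$$

Every norm satisfies $\mathbb P(\|g\|_S\le t\,\mathbb E\|g\|_S)\le Ct$ (cf. [10]). The vectors $u_l,v_l$ are uniform on the sphere, and $\sigma_r=O_P(1)$. So for fixed $r$ and large $n$, the last probability is uniformly small when $t$ is small. Choosing $r$ large and then $t$ small proves the claim.

By the first part of the proof, $\mathcal N(A)$ is also bounded away from zero in probability, uniformly in the norms. Together with (4.6), this proves Theorem 1.2. The two parts also give a coupling under which $\mathcal N(A)/\mathcal N(G)\to1$ in probability, uniformly in the norms. By (2.1), this proves Theorem 1.3. □

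*Proof of Corollary 1.5.* We have $w(\ell_\infty^n)\sim\sqrt{2\ln n}$ and $w(\ell_1^n)=n\sqrt{2/\pi}$, and both Dvoretzky dimensions tend to infinity. Part 1 is Theorem 1.4 for $(X,Y)=(\ell_\infty,\ell_1)$ and for $(X,Y)=(\ell_1,\ell_\infty)$.

In Part 2, the expected spectral and nuclear norms of a Gaussian matrix give $w(X)\sim2\sqrt m$ and $w(X^*)\sim\frac8{3\pi}m^{3/2}$. The Dvoretzky dimensions have orders $m$ and $m^2$, so Theorem 1.4 applies again.

For Part 3, let $c_j$ be the columns of $A^{-1}$. By [9, Lemma 2.1 and (2.12)], $1/s_n^{(q)}(A)=\max_j\|c_j\|_q$. Theorem 1.2 with $Y=\ell_1$ shows that $\max_j\|c_j\|_1$ has order $\sqrt{n\ln n}$ and that $\max_j\|c_j\|_2$ has order $\sqrt{\ln n}$. By Hölder's inequality,

$$\|c_j\|_q\le n^{1/q-1}\|c_j\|_1,\qquad \|c_j\|_1^{2-q}\le\|c_j\|_q^q\,\|c_j\|_2^{2-2q}.$$

Hence $\max_j\|c_j\|_q$ has order $n^{1/q-1/2}\sqrt{\ln n}$. □

## References

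[1] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, New York, 2010.

[2] S. Chevet, *Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$. Application aux produits d'espaces de Wiener abstraits*, Séminaire sur la Géométrie des Espaces de Banach (1977–1978), Exp. No. 19, École Polytechnique, Palaiseau, 1978.

[3] P. Diaconis and D. Freedman, *A dozen de Finetti-style results in search of a theory*, Ann. Inst. H. Poincaré Probab. Statist. **23** (1987), 397–423.

[4] A. Edelman, *Eigenvalues and condition numbers of random matrices*, SIAM J. Matrix Anal. Appl. **9** (1988), 543–560.

[5] K. Efetov, *Supersymmetry in Disorder and Chaos*, Cambridge University Press, Cambridge, 1997.

[6] C. E. Häggblom, *Ultra-hard-edge universality under deterministic preconditioning*, arXiv:2610.31143, 2026.

[7] G. Halász, *Estimates for the concentration function of combinatorial number theory and probability*, Period. Math. Hungar. **8** (1977), 197–211.

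[8] D. J. Kleitman, *On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors*, Adv. Math. **5** (1970), 155–157.

[9] M.-J. Lai and Y. Liu, *The probabilistic estimates on the largest and smallest q-singular values of random matrices*, Math. Comp. **84** (2015), 1775–1794.

[10] R. Latała, *On the equivalence between geometric and arithmetic means for log-concave measures*, Convex Geometric Analysis, MSRI Publ., vol. 34, Cambridge University Press, 1999, pp. 123–127.

[11] R. Latała and M. Strzelecka, *Operator $\ell_p\to\ell_q$ norms of random matrices with iid entries*, arXiv:2401.09814, 2024.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[13] B. Letwin and A. R. Polavarapu, *On the smallest singular value of the product of random and deterministic matrices*, arXiv:2607.06785, 2026.

[14] A. W. Marcus, D. A. Spielman, and N. Srivastava, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math. (2) **182** (2015), 327–350.

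[15] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math., vol. 1200, Springer, Berlin, 1986.

[16] H. H. Nguyen and V. H. Vu, *Normal vector of a random hyperplane*, arXiv:1604.04897, 2016.

[17] J. A. Ramírez and B. Rider, *Diffusion at the random matrix hard edge*, Comm. Math. Phys. **288** (2009), 887–906.

[18] M. Rudelson and R. Vershynin, *The Littlewood–Offord problem and invertibility of random matrices*, Adv. Math. **218** (2008), 600–633.

[19] M. Rudelson and R. Vershynin, *The least singular value of a random square matrix is $O(n^{-1/2})$*, C. R. Math. Acad. Sci. Paris **346** (2008), 893–896.

[20] M. Rudelson and R. Vershynin, *Delocalization of eigenvectors of random matrices with independent entries*, Duke Math. J. **164** (2015), 2507–2538.

[21] S. Smale, *On the efficiency of algorithms of analysis*, Bull. Amer. Math. Soc. (N.S.) **13** (1985), 87–121.

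[22] S. J. Szarek, *Condition numbers of random matrices*, J. Complexity **7** (1991), 131–149.

[23] T. Tao and V. Vu, *Random matrices: the distribution of the smallest singular values*, Geom. Funct. Anal. **20** (2010), 260–297.

[24] J. von Neumann and H. H. Goldstine, *Numerical inverting of matrices of high order*, Bull. Amer. Math. Soc. **53** (1947), 1021–1099.

[25] Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah, *On the limit of the largest eigenvalue of the large-dimensional sample covariance matrix*, Probab. Theory Related Fields **78** (1988), 509–521.
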